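# CHOOSING WHAT TO SHARE: THE ROLLOUT COST OF NON-ADAPTIVE GRADIENT-RISK DIAGNOSTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rollouts in a policy-gradient group can share some environmental inputs and redraw the others. A recent analysis gives the exact risk of the raw leave-one-out gradient for any one such choice. An environment with $d$ independent inputs offers $2^d$ choices, and we study how many diagnostic rollouts are needed to find a good one. We assume a frozen policy, unit-norm scores, and a diagnostic that fixes its environment draws before seeing any outcome. Fix the group size $G$ and a factor $\alpha>1$. For large $d$, finding a design within a factor $\alpha$ of the least risk, up to a small additive slack, takes

$$\exp\Big\{\Big(c_\star\sqrt{\log_+\tfrac{G}{\alpha(\alpha-1)}}+O(1)\Big)\sqrt d\Big\}$$

rollouts in the worst case. Here $c_\star\approx1.354$ is given by an elliptic integral, and the $O(1)$ term is bounded by an absolute constant. The lower bound holds for all such diagnostics, already with two actions. Estimating every design's risk within the factor $\alpha$ obeys the same law with $G/(\alpha-1)$ inside the logarithm. Selection can therefore be much cheaper than estimation. The rule attaining the selection rate discounts the cost of lost environment coverage.

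## 1 INTRODUCTION

Group-based policy gradients compare several rollouts of one task. Sharing an environmental input within a group removes that input's reward noise from the comparison, but the batch then contains fewer independent environments. Environment-Sharing Risk Analysis (ESRA; Anonymous, 2027) computes the balance exactly for the raw leave-one-out (raw-LOO) gradient at a frozen policy. It also estimates this balance from diagnostic rollouts.

ESRA takes the shared input as given. Its harnesses, however, contain many independent draws, such as one for each query key or object class, and any subset could be shared. Running its diagnostic separately for all subsets of $d$ inputs takes at least $2^d$ rollouts. How far can a better diagnostic reduce this cost?

We answer this question for *predeclared* diagnostics, which choose all environment draws before observing outcomes. ESRA's prediction data are collected in this way. Our results concern raw LOO at a frozen policy, with independent inputs, unit-norm scores and large $d$.

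1. **A lower bound for selection.** We construct two-action environments on which every predeclared diagnostic needs the number of rollouts displayed in the abstract.
2. **A matching diagnostic.** One collection of locally perturbed environment draws serves all $2^d$ designs and attains the leading constant $c_\star$.
3. **A gap between selection and estimation.** For $\alpha\ge2$, selecting within a factor $\alpha$ has the same leading exponent as estimating all risks within a factor $\alpha^2$.

For scores that are only bounded, we obtain the leading term as $G$ grows for selection with a fixed additive error.

## 2 RELATED WORK

**Shared randomness in policy gradients.** The benefit of common random numbers depends on the covariance they induce (Glasserman & Yao, 1992). Zhou et al. (2026) analyze group-relative gradients as U-statistics. Sakib (2026) gives an exact condition for pairing to help under one-sided grader noise, and ESRA treats a general shared input. These results evaluate specified sharing designs. We use ESRA's risk formula and study the search over shared sets.

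**Subset selection from black-box queries.** The closest bounds concern tolerant junta testing. Nadimpalli & Patel (2024) show that non-adaptively estimating the distance to $k$-juntas within $\varepsilon$ takes $2^{\widetilde\Theta(\sqrt{k\log(1/\varepsilon)})}$ queries, with logarithmic factors hidden in the exponent. We borrow their idea of estimating conditional means near a random point, which builds on approximate inclusion–exclusion (Linial & Nisan, 1990; Kahn et al., 1996). Our lower bound hides a partition of the inputs, following Pallavoor et al. (2022) and Chen et al. (2024). For sharing risk, we obtain an exponent with no logarithmic gap, its leading constant, and its dependence on the approximation factor. Adaptivity helps in junta testing (Chen et al., 2025), and our lower bound does not cover adaptive diagnostics.

**Variance components and coverage objectives.** The design-dependent terms below are determined by closed Sobol' indices. Owen (2012) saves evaluations of such quantities through bilinear estimators, and our squaring step is in that spirit. Complex-analytic bounds on linear estimators appear in population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). Surrogates that depend on how often an element is covered appear in non-oblivious local search (Filmus & Ward, 2012). Our surrogate must also be cheap to estimate.

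## 3 SHARING SELECTION: GRADIENT RISK AND DIAGNOSTIC COST

### 3.1 Setting

Fix a task and a policy. The environment reads a tape $z=(z_1,\dots,z_d)\sim\mu$. A rollout on $z$ uses fresh policy randomness and produces a reward $R\in[0,1]$ and a score vector $s$ with $\mathbb E[s\mid z]=0$. Write

$$m(z)=\mathbb E[R\mid z],\qquad g(z)=\mathbb E[sR\mid z],\qquad \bar g=\mathbb E g(z).$$

**Assumption 1** (Independent inputs and unit scores). *The inputs are independent, with known laws, and $\|s\|=1$ almost surely. The score dimension is arbitrary.*

A design is a set $T\subseteq[d]$ of *unshared* inputs. Each group shares $C=z_{[d]\setminus T}$ and redraws $z_T$ for every member. Put $m_C=\mathbb E[R\mid C]$ and $g_C=\mathbb E[sR\mid C]$.

Average $s_i(R_i-\bar R_{-i})$ over $N$ rollouts arranged in independent groups of size $G\ge2$. By Theorem 2 of Anonymous (2027), the result has mean $\bar g$ and mean-squared error $r(T)/N$, where

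$$
\begin{aligned}
r(T)&=G\beta_C+v_C+\frac{u_C}{G-1},\qquad \beta_C=\mathbb E\|g_C-\bar g\|^2,\\
v_C&=\mathbb E\operatorname{tr}\operatorname{Cov}(s(R-m_C)\mid C),\\
u_C&=\mathbb E\big[\mathbb E(\|s\|^2\mid C)\operatorname{Var}(R\mid C)+\|g_C\|^2\big].
\end{aligned}\tag{1}
$$

### 3.2 How does the risk depend on the shared set?

Let $E_i$ average over input $i$. The orthogonal decomposition $f=\sum_{A\subseteq[d]}f_A$ has components $f_A=\prod_{i\in A}(I-E_i)\prod_{i\notin A}E_i\,f$ (Efron & Stein, 1981). Averaging over the inputs in $T$ deletes exactly the components with $A\cap T\ne\emptyset$. We write $\|\cdot\|_2$ for the $L^2(\mu)$ norm and set $\kappa=G-1+1/(G-1)\in[G/2,G]$.

**Lemma 1** (Risk as a set function). *Under Assumption 1, $r(T)=r_0+h(T)+b(T)$, where*

$$
h(T)=\frac G{G-1}\sum_{A\cap T\ne\emptyset}\|m_A\|_2^2,\qquad
b(T)=\kappa\sum_{A\ne\emptyset,\ A\cap T=\emptyset}\|g_A\|_2^2.\tag{2}
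$$

*With $\sigma_\pi^2=\mathbb E\operatorname{Var}(R\mid z)$, the constant term satisfies*

$$r_0=\frac G{G-1}\sigma_\pi^2-\frac{G-2}{G-1}\|\bar g\|^2\ \ge\ \sum_{A\ne\emptyset}\|g_A\|_2^2.\tag{3}$$

The term $h$ is the reward noise left by unshared inputs. The term $b$ is the coverage cost of the shared ones. Appendix A.1 gives the calculation.

### 3.3 The cost of a predeclared diagnostic

A predeclared diagnostic chooses $n\ge1$ tapes from any joint distribution, with repetitions allowed. It then observes one rollout on each and may perform unlimited computation. We consider two goals.

- **Selection:** return $\widehat T$ with $r(\widehat T)\le\alpha\min_T r(T)+\epsilon$.
- **Estimation:** return numbers satisfying $r(T)-\epsilon\le\widehat r(T)\le\alpha r(T)+\epsilon$ for all $T$.

Let $n_{\rm sel}$ and $n_{\rm est}$ be the least budgets that achieve these goals with probability at least $2/3$ in every environment satisfying Assumption 1. Write $\log_+=\max\{\log,0\}$, and define

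$$
c_\star=\sqrt2\max_{0<k<1}k\sqrt{1-k^2}\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-(1-k^2)\sin^2\phi}}\approx1.354.\tag{4}
$$

**Theorem 1** (Rollout cost of selection and estimation). *There is an absolute constant $C_0$ with the following property. Fix $G\ge2$, $\alpha>1$ and $0<\epsilon\le(\alpha-1)/(3000\alpha^2)$. For predeclared diagnostics under Assumption 1 and all sufficiently large $d$,*

$$\left|\frac{\log n_{\rm sel}}{\sqrt d}-c_\star\sqrt{\log_+\frac{G}{\alpha(\alpha-1)}}\right|\le C_0,\tag{5}$$

$$\left|\frac{\log n_{\rm est}}{\sqrt d}-c_\star\sqrt{\log_+\frac{G}{\alpha-1}}\right|\le C_0.\tag{6}$$

For every $G\ge2$, selection thus needs $\exp(\Omega(\sqrt d))$ rollouts once $\alpha$ is below some absolute constant greater than one. For large $G$, this remains true when $\alpha$ is a small multiple of $\sqrt G$. At $\alpha=G^{1/4}$, for example, the leading terms in (5) and (6) are $c_\star\sqrt{\frac12\log G}$ and $c_\star\sqrt{\frac34\log G}$.

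**Corollary 1** (Bounded scores). *Replace $\|s\|=1$ in Assumption 1 by $\|s\|\le1$, and fix $0<\epsilon\le1/12000$. Let $n$ be the least predeclared budget that ensures $r(\widehat T)\le\min_Tr(T)+\epsilon$ with probability at least $2/3$. For each $G\ge2$ and all sufficiently large $d$,*

$$\log n=\big(c_\star\sqrt{\log G}+O_\epsilon(1)\big)\sqrt d.$$

### 3.4 When the decisive input stays hidden

We use the policy from ESRA's counterexample: one action $s\in\{-1,1\}$ with $\pi_\theta(s)\propto e^{\theta s}$, evaluated at $\theta=0$. Its score is $s$. The tape consists of $J$ fair signs $y_1,\dots,y_J$, called selectors, and $d-J$ further inputs $w$. Set

$$R=\frac12+\frac1{4J}\sum_{l=1}^Jy_l\Big(p\,\chi(w)+\frac{s}{\sqrt J}\sin X_l(w)\Big).\tag{7}$$

Here $p\in[0,1]$, and $\chi$ is the parity of the inputs outside a hidden set $B$. The functions $X_l$ are fixed realizations of Gaussian fields. Thus $R\in[0,1]$.

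**Proposition 1** (A hidden selector). *Fix $G,\alpha,\epsilon$ as in Theorem 1. There is a distribution over environments (7) on which every predeclared diagnostic with*

$$\log n\le\Big(c_\star\sqrt{\log_+\tfrac{G}{\alpha(\alpha-1)}}-C_0\Big)\sqrt d$$

*meets the selection goal with probability at most $1/4+o(1)$ as $d\to\infty$.*

*Proof sketch.* Averaging over $B$ nearly removes every $\sin X_l$ except one. A good design must unshare that field's selector, but can afford fewer than a quarter of the selectors. The exceptional field is detectable only through tapes that agree outside $B$ and differ substantially inside it. A diagnostic that does not know $B$ rarely chooses such a pair (Appendix B).

## 4 FROM THE LOWER BOUND TO A MATCHING DIAGNOSTIC

### 4.1 One collection for all designs

Say that $\Psi$ has *bandwidth* $\tau$ if $\Psi(v)=\int_0^\tau\cos(\xi v)\varphi(\xi)\,d\xi$ for some real $\varphi\in L^1$. Put $\gamma=c_\star/\sqrt8$.

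**Proposition 2** (Simultaneous estimation). *Suppose the inputs are independent. Let $Y$ be a vector statistic of one rollout with $\|Y\|\le1$, and put $f(z)=\mathbb E[Y\mid z]$. Fix $\Psi$ of bandwidth $\tau$ and $\zeta>0$. For large $d$, at most $\exp\{(\gamma\tau+1)\sqrt d\}$ predeclared rollouts estimate*

$$\sum_A\Psi\big(\sqrt{|A\cap T|}\big)\|f_A\|_2^2$$

*within $\zeta$ for all $T$, with probability $1-o(1)$ uniformly over environments.*

*Proof sketch.* Draw a central tape and many copies with some inputs redrawn. A signed average of the copies changed only inside $T$ applies a multiplier of bandwidth about $\tau/2$ to $f$. Taking a truncated squared norm doubles the bandwidth (Appendices C.1–C.2).

### 4.2 A monotone surrogate

The sums in (2) use the indicator of $|A\cap T|=0$. We approximate it with an error that is small and also monotone.

**Lemma 2** (Monotone approximation). *For $0<\delta\le1$, there is a function $\Psi$ of bandwidth $\sqrt{8\log(1/\delta)}+O(1)$ such that, for integers $a\ge0$,*

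$$\Psi(\sqrt a)=\mathbf 1\{a=0\}+\rho(a),\qquad \delta\ge\rho(0)\ge\rho(1)\ge\dots\ge0.$$

Appendix C.3 constructs $\Psi$. Define

$$
\begin{aligned}
\widetilde h(T)&=\frac G{G-1}\sum_A\Big(\Psi(0)-\Psi\big(\sqrt{|A\cap T|}\big)\Big)\|m_A\|_2^2,\\
\widetilde b(T)&=\kappa\sum_{A\ne\emptyset}\Psi\big(\sqrt{|A\cap T|}\big)\|g_A\|_2^2.
\end{aligned}
$$

Lemmas 1 and 2 give

$$h\le\widetilde h\le(1+\delta)h,\qquad 0\le\widetilde b-b\le\delta Gr_0,\tag{8}$$

and $\widetilde b-b$ does not increase when $T$ grows.

### 4.3 Discounting the coverage cost

By (8), minimizing $\widetilde h+\widetilde b$ guarantees the factor $1+\delta G$. Discounting $\widetilde b$ improves this to order $\sqrt{\delta G}$ when $\delta G$ is large.

**Proposition 3** (Discounted selection). *Under Assumption 1, set*

$$\lambda=\min\{1,4/\alpha\},\qquad \delta=\min\{1,\alpha(\alpha-1)/(4G)\}.$$

*If $\widehat T$ minimizes $\widetilde h+\lambda\widetilde b$ to within $\zeta=\lambda\epsilon/2$, then $r(\widehat T)\le\alpha\min_Tr(T)+\epsilon$.*

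*Proof.* Let $T^*$ minimize $r$, and write $h^*=h(T^*)$ and $b^*=b(T^*)$. Comparing $\widehat T$ with $T^*$ and using (8) gives

$$h(\widehat T)+\lambda b(\widehat T)\le(1+\delta)h^*+\lambda b^*+\lambda\delta Gr_0+\zeta.\tag{9}$$

Our choices ensure $\lambda\delta G\le\alpha-1$. If $\alpha\le4$, then $\lambda=1$, and adding $r_0$ to (9) proves the claim.

If $\alpha>4$, compare $\widehat T$ also with $T'=\widehat T\cup T^*$. Only components meeting $T^*$ change, so $\widetilde h(T')-\widetilde h(\widehat T)\le2h^*$. Monotonicity of $\widetilde b-b$ and of $b$ gives

$$\widetilde b(\widehat T)-\widetilde b(T')\ge b(\widehat T)-b(T')\ge b(\widehat T)-b^*.$$

Near-optimality of $\widehat T$ therefore implies $b(\widehat T)\le b^*+(2h^*+\zeta)/\lambda$. Bounding $h(\widehat T)$ by (9), we obtain

$$r(\widehat T)\le\alpha r_0+(2+\alpha/2)h^*+2b^*+\epsilon\le\alpha r(T^*)+\epsilon.\qquad\square$$

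**Upper bounds in Theorem 1.** Apply Proposition 2 with $Y=R$ and $Y=sR$. This estimates $\widetilde h$ and $\widetilde b$ to any fixed accuracy, up to constants independent of $T$. Lemma 2 and Proposition 3 then give the upper bound in (5).

For (6), take $\delta=\min\{1,(\alpha-1)/G\}$, so that $r\le r_0+\widetilde h+\widetilde b\le\alpha r$. The missing constants depend only on $\sigma_\pi^2$, $\|m\|_2^2$ and $\|\bar g\|^2$. The first two are the means of $(R-R')^2/2$ and $RR'$ for two rollouts on a common tape. The third is the mean of $\langle sR,s'R'\rangle$ on independent tapes. Estimating them adds a cost independent of $d$. $\square$

## 5 CONCLUSION

Extending ESRA from evaluating one design to choosing among all shared sets has a cost that predeclared diagnostics cannot avoid. With independent inputs and unit scores, that cost is exponential in $\sqrt d$ when $G/(\alpha(\alpha-1))$ is large, and its leading constant is $c_\star$. A discounted monotone surrogate attains it without estimating every risk to the requested accuracy.

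The bounds are worst-case and asymptotic in $d$, and the hard examples use real-valued rewards. We count rollouts only; the selection rule still searches over $2^d$ sets. For $\alpha\ge\sqrt G$, Theorem 1 gives only $n_{\rm sel}\le\exp(O(\sqrt d))$. Adaptive diagnostics and normalized gradients are outside its scope.

## REFERENCES

Anonymous. Sharing environment randomness: When reward variance falls but gradient risk rises. Under review at ICLR, 2027.

X. Chen, A. De, Y. Li, S. Nadimpalli, and R. A. Servedio. Mildly exponential lower bounds on tolerant testers for monotonicity, unateness, and juntas. In *SODA*, 2024.

X. Chen, S. Patel, and R. A. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065, 2025.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapters 13, 18 and 22.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

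Y. Filmus and J. Ward. The power of local search: Maximum coverage over a matroid. In *STACS*, 2012.

P. Glasserman and D. D. Yao. Some guidelines and guarantees for common random numbers. *Management Science*, 38, 1992.

J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16, 1996.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

S. Nadimpalli and S. Patel. Optimal non-adaptive tolerant junta testing via local estimators. arXiv:2404.13502, 2024.

A. B. Owen. Variance components and generalized Sobol' indices. arXiv:1205.1774, 2012.

R. K. S. Pallavoor, S. Raskhodnikova, and E. Waingarten. Approximating the distance to monotonicity of Boolean functions. *Random Structures & Algorithms*, 60, 2022.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

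N. Sakib. Luck is not skill: When do paired rollouts help group-relative RL of LLM agents? arXiv:2609.24144, 2026.

H. Zhou, K. Ye, E. Xu, J. Zhu, Y. Yang, S. Gong, and C. Shi. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

## A THE RISK IDENTITY AND ANALYTIC TOOLS

### A.1 Proof of Lemma 1

Put $V=\mathbb E\operatorname{Var}(R\mid C)$. Unit scores give $v_C=V-\beta_C-\|\bar g\|^2$ and $u_C=V+\beta_C+\|\bar g\|^2$. By orthogonality,

$$V=\sigma_\pi^2+\sum_{A\cap T\ne\emptyset}\|m_A\|_2^2,\qquad \beta_C=\sum_{A\ne\emptyset,\ A\cap T=\emptyset}\|g_A\|_2^2.$$

Substitution in (1) proves the identity. Since $g(z)=\mathbb E[s(R-m(z))\mid z]$, Cauchy–Schwarz gives $\|g\|_2^2\le\sigma_\pi^2$. Hence $r_0\ge\sigma_\pi^2-\|\bar g\|^2\ge\|g\|_2^2-\|\bar g\|^2$, which is (3). $\square$

### A.2 A window and an elliptic coordinate

Both bounds use the even entire function

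$$\omega(v)=\frac{6(v-\sin v)}{v^3}=\frac32\int_{-1}^1(1-|\xi|)^2e^{i\xi v}\,d\xi.\tag{10}$$

It is the characteristic function of a probability density on $[-1,1]$. On $\mathbb R$, we have $0<\omega\le1=\omega(0)$ and $\omega(v)\asymp(1+v^2)^{-1}$. On $\mathbb C$, we have $|\omega(v)|=O\big(e^{|\operatorname{Im}v|}/(1+|v|^2)\big)$.

For $0<k<1$, let $k'=\sqrt{1-k^2}$. Let $K$ and $K'$ be the complete elliptic integrals of moduli $k$ and $k'$. Equation (4) says that $\gamma=\max_k kk'K'/2$. Using Jacobi's elliptic functions (DLMF, Chapter 22), put $x(u)=\operatorname{cd}^2(u,k)$.

**Lemma 3.** *The function $x$ is even, $2K$-periodic, and holomorphic for $|\operatorname{Im}u|<K'$. It has the following properties.*

1. *It decreases from $1$ to $0$ on $[0,K]$. For real $u$, $1-x(u)\le u^2$ and $1-x(u)=k'^2u^2+O(u^4)$.*
2. *It satisfies $|x(u)|\le1/k$ for $|\operatorname{Im}u|\le K'/2$.*
3. *Every even, $2K$-periodic holomorphic function on $|\operatorname{Im}u|<K'/2$ equals $q\circ x$ for a holomorphic $q$ on the disk $|x|<1/k$. The two functions have the same supremum norm.*

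*Proof.* The function $x$ is an even elliptic function of order two, with periods $2K$ and $2iK'$ and a double pole at $K+iK'$. The first property follows from $1-x=k'^2\operatorname{sn}^2/\operatorname{dn}^2$, together with $\operatorname{dn}u\ge k'$ and $|\operatorname{sn}u|\le|u|$ on $\mathbb R$.

The identity $x(u+iK')x(u)=k^{-2}$ and complex conjugation give $|x|=1/k$ on the lines $\operatorname{Im}u=\pm K'/2$. By periodicity and the maximum principle, $|x|<1/k$ between these lines. The same identity gives $|x|>1/k$ on the complementary strip.

The fibers of $x$ on the period torus are the pairs $\{u,-u\}$, and $x$ maps the torus onto the Riemann sphere. Thus the central strip maps onto the disk, and $q$ is well defined there. It is holomorphic away from the critical values, where its singularities are removable. $\square$

## B PROOFS OF THE LOWER BOUNDS

Throughout this appendix, $k$ is a maximizer in (4), so $k'K'/2=\gamma/k$.

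### B.1 Two nearly indistinguishable laws

For a signed measure $D$ on $\{0,\dots,t\}$, define

$$\mathcal H_j(D)=\sum_aD(a)\binom{t-j}{a}\Big/\binom ta.$$

For a probability law, this is the chance that a uniform subset of $[t]$, with size drawn from $D$, misses a fixed $j$-set.

**Lemma 4.** *There are absolute constants $\delta_0,C_1>0$ such that, for each $0<\delta\le\delta_0$ and all large $t$, some probability laws $D_0,D_1$ satisfy $D_0(0)=0$, $D_1(0)\ge\delta$ and*

$$\max_{0\le j\le t}k^j|\mathcal H_j(D_1-D_0)|\le\Delta:=\exp\Big\{-\big(c_\star\sqrt{\log(1/\delta)}-C_1\big)\frac{\sqrt t}{k}\Big\}.$$

*Proof.* Fix $\tau>1$. Put $\Lambda=k'\sqrt t$ and $x_v=x(v/\Lambda)$, and define

$$\psi_t(a)=\int_{\mathbb R}\omega(v)e^{i\tau v}\binom ta(1-x_v)^ax_v^{t-a}\,dv.$$

These numbers are real by evenness. The binomial theorem gives

$$\mathcal H_j(\psi_t)=\int_{\mathbb R}\omega(v)e^{i\tau v}x_v^j\,dv.$$

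For $j=0$, the integral vanishes by (10) and Fourier inversion. Thus $\psi_t$ has total mass zero. Moving the contour to $\operatorname{Im}v=\Lambda K'/2$ and applying Lemma 3 yields, uniformly in $j$,

$$k^j|\mathcal H_j(\psi_t)|=O\big(e^{-(\tau-1)\gamma\sqrt t/k}\big).\tag{11}$$

For fixed real $v$, we have $t(1-x_v)\to v^2$. The binomial law in $\psi_t$ therefore converges in total variation to the Poisson law of mean $v^2$. Since $\omega$ is integrable, $\psi_t$ converges in $\ell^1$ to

$$\psi(a)=\int_{\mathbb R}\omega(v)e^{i\tau v}e^{-v^2}\frac{v^{2a}}{a!}\,dv.$$

Move each of these contours to $\operatorname{Im}v=\tau/4$. There, $\sum_a|e^{-v^2}v^{2a}/a!|=e^{2(\operatorname{Im}v)^2}=e^{\tau^2/8}$. Consequently,

$$\|\psi\|_1=O\big(e^{\tau/4-\tau^2/8}\big).$$

Equation (10) and the Gaussian Fourier transform give $\psi(0)\ge\sqrt\pi\,e^{-(\tau+1)^2/4}$.

Let $D_1$ and $D_0$ be the positive and negative parts of $\psi_t$, divided by their common mass. For large $t$, we then have $D_0(0)=0$ and $D_1(0)\ge c_0e^{-(\tau+3)^2/8}$, with $c_0>0$ absolute. Choose $\tau=\sqrt{8\log(c_0/\delta)}-3$, which exceeds one if $\delta_0$ is small. The normalizing mass is bounded below as $t\to\infty$, so (11) proves the claim. $\square$

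### B.2 The environments and their risks

Fix $J$, $p$ and $\delta\le\delta_0$. Let the $d-J$ coordinates of $w$ be independent and uniform on $\{1,\dots,2d^2\}$. Choose a uniformly random set $B$ of $t=\lfloor k^2(d-J)\rfloor$ of these coordinates, and call the rest $B^c$. Put $\chi(w)=\prod_{i\in B^c}(-1)^{w_i}$.

A field of type $D\in\{D_0,D_1\}$ is

$$X(w)=Z_w+\sum_{A\subseteq B}\sqrt{D(|A|)\Big/\binom t{|A|}}\;Z_{A,\,w_{B^c\cup A}},$$

where differently indexed $Z$'s are independent standard normals. Each $X(w)$ has variance two. If $w$ and $w'$ differ exactly on a nonempty set $U$, then

$$\operatorname{Cov}(X(w),X(w'))=\begin{cases}\mathcal H_{|U|}(D),&U\subseteq B,\\0,&\text{otherwise.}\end{cases}\tag{12}$$

Given $B$ and their types, draw $X_1,\dots,X_J$ independently and hold them fixed in (7).

**Risks.** In this environment,

$$m=\frac12+\frac p{4J}\chi\sum_ly_l,\qquad g=\frac1{4J^{3/2}}\sum_ly_l\sin X_l,\qquad \bar g=0.$$

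Put $\nu=G/(16J^2(G-1))$. Lemma 1 gives

$$
\begin{aligned}
r_0&=\frac\nu J\sum_l\|\sin X_l\|_2^2\le\nu,\\
h(T)&=\nu p^2\cdot\begin{cases}\#\{\text{selectors in }T\},&T\cap B^c=\emptyset,\\J,&\text{otherwise,}\end{cases}\\
b(T)&=\frac{\kappa}{16J^3}\sum_{l:\ y_l\text{ is shared}}\big\|\mathbb E[\sin X_l\mid C]\big\|_2^2.
\end{aligned}\tag{13}
$$

Let $e_l=\|\mathbb E[\sin X_l\mid w_{B^c}]\|_2^2$. As a function of the random field, $e_l$ averages independent $[0,1]$ variables, one for each value of $w_{B^c}$. It therefore concentrates around its mean.

That mean is $\mathbb E[\sin X_l(w)\sin X_l(w')]$, where $w,w'$ agree on $B^c$ and are independent on $B$. With probability at least $1-1/(2d)$, they differ on all of $B$, and (12) gives covariance $D(0)$. Centered jointly normal variables with variance two and covariance $D(0)$ satisfy $\mathbb E[\sin X\sin X']=e^{-2}\sinh D(0)$.

Hence, with probability $1-o(1)$, every field of type $D_0$ has $e_l=o(1)$, and every field of type $D_1$ has $e_l\ge\delta/8$. Suppose a design shares $B^c$ and the selector of a field of type $D_1$. On this event, conditional Jensen and $\kappa/(16J^3)\ge\nu G/(4J)$ give

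$$b(T)\ge\frac{\nu G\delta}{32J}.\tag{14}$$

**Information.** Fix the diagnostic's tapes. Then reveal $B$ and all field values at the distinct queried points $w$. This information suffices to simulate the rollouts.

Let $\Sigma_0,\Sigma_1$ be the covariance matrices of one field's values under the two types, and put $F=\Sigma_1-\Sigma_0$. The terms $Z_w$ ensure $\Sigma_0,\Sigma_1\succeq I$. The sum of the two Kullback–Leibler divergences between the Gaussian laws is

$$\tfrac12\operatorname{tr}(\Sigma_0^{-1}F\Sigma_1^{-1}F)\le\tfrac12\|F\|_{\rm F}^2.$$

By Pinsker's inequality, their total variation distance is at most $\|F\|_{\rm F}/2$. The tapes were chosen independently of $B$, so $\Pr(U\subseteq B)\le k^{2|U|}$ for each disagreement set $U$. Equation (12) and Lemma 4 now give $\mathbb E_B\|F\|_{\rm F}^2\le n^2\Delta^2$.

Changing one field's type thus changes the law of all revealed information by at most $n\Delta/2$ in total variation. Averaging over the choice of tapes extends this bound to randomized diagnostics.

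### B.3 Selection

*Proof of Proposition 1.* Set

$$J=\lceil12\alpha\rceil\le13\alpha,\qquad p^2=\frac{\alpha-1}{\alpha},\qquad \delta=\frac{96J(\alpha-1)}G\le\frac{1248\,\alpha(\alpha-1)}G.$$

If $\delta>\delta_0$, a sufficiently large $C_0$ makes the statement vacuous. Otherwise choose $l_*$ uniformly in $[J]$. Give $X_{l_*}$ type $D_1$ and all other fields type $D_0$. Work on the event of probability $1-o(1)$ from Appendix B.2.

Unsharing $B$ and selector $l_*$ gives risk $r_0+\nu p^2+o(1)$. The assumed slack satisfies $\epsilon<\nu(\alpha-1)$. For large $d$, any design $T$ meeting the selection goal therefore has

$$h(T)+b(T)\le(\alpha-1)r_0+\alpha\nu p^2+\epsilon+o(1)<3\nu(\alpha-1)=3\alpha\nu p^2.$$

By (13), $T$ avoids $B^c$ and contains fewer than $3\alpha\le J/4$ selectors. It must contain selector $l_*$, because otherwise (14) gives $b(T)\ge3\nu(\alpha-1)$.

If all fields had type $D_0$, the output would be independent of $l_*$. It would then satisfy these two selector conditions with probability at most $1/4$. The actual success probability is consequently at most $1/4+n\Delta/2+o(1)$. Since $\sqrt t/k=(1+o(1))\sqrt d$, the stated budget makes $n\Delta\to0$ for a sufficiently large absolute $C_0$. $\square$

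A diagnostic that succeeds in every environment also succeeds on average over this distribution. This proves the lower bound in (5).

### B.4 Estimation

Take $J=1$, $p=0$ and $\delta=96(\alpha-1)/G$. Again we may assume $\delta\le\delta_0$. Averaging over $w_{B^c}$ shows that, under either type, $r_0$ converges in probability to the same number $\bar r\le\nu$.

Under type $D_0$, a valid estimate satisfies

$$\widehat r(B)\le\bar r+\nu(\alpha-1)+\epsilon+o(1).$$

Under type $D_1$, inequality (14) makes it satisfy

$$\widehat r(B)\ge\bar r+3\nu(\alpha-1)-\epsilon-o(1).$$

Both statements hold outside an event of probability $o(1)$. The ranges are disjoint because $\epsilon<\nu(\alpha-1)$. Once $B$ is revealed, a successful diagnostic thus identifies the type with probability at least $2/3-o(1)$. This requires $n\Delta/2\ge1/3-o(1)$, which proves the lower bound in (6). $\square$

## C PROOFS OF THE UPPER BOUNDS

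### C.1 Local resampling

For a function $P$ on $[0,\infty)$, write $P_Tf=\sum_AP(\sqrt{|A\cap T|})f_A$.

**Lemma 5.** *Take $Y,f$ as in Proposition 2. Fix $\sigma\ge0$ and $\eta>0$, and let $P^\xi(v)=\omega(\eta v)\cos(\xi v)$. There is a predeclared collection, built around a tape $z\sim\mu$, of*

$$\exp\big\{\big(2\gamma(\sigma+\eta)\sqrt{1+2\eta}+o(1)\big)\sqrt d\big\}$$

*rollouts that yields estimates with $\mathbb E\|\widehat f_{T,\xi}-P^\xi_Tf(z)\|^2=o(1)$. The convergence is uniform in $T$, in $\xi\in[0,\sigma]$ and in the environment.*

*Proof.* Add $2\lceil\eta d\rceil$ dummy inputs, and always place exactly half of them in $T$. This leaves $P_T^\xi f$ unchanged. Let $d'$ be the new number of inputs and $t$ the new size of $T$. The modulus $k=\sqrt{t/d'}$ stays in a compact subset of $(0,1)$.

*Coefficients.* Put $\Lambda=k'\sqrt t$ and

$$Q(u)=\sum_{l\in\mathbb Z}P^\xi\big(\Lambda(u+2Kl)\big).$$

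This function is entire, even and $2K$-periodic. We have $\Lambda K'/2\le\gamma\sqrt{d'}$. The decay of $\omega$ therefore bounds $|Q|$ on the strip $|\operatorname{Im}u|\le K'/2$ by

$$M=\exp\{\gamma(\sigma+\eta)\sqrt{d'}+O(1)\},$$

where $M$ can be chosen independently of $T$ and $\xi$. By Lemma 3, $Q=q\circ x$ for a real power series $q(x)=\sum_jq_jx^j$. Parseval's identity on circles of radius approaching $1/k$ gives

$$\sum_jq_j^2k^{-2j}\le M^2.\tag{15}$$

For $0\le a\le t$, choose $u_a\in[0,K]$ with $x(u_a)=1-a/t$. The terms with $l\ne0$ contribute $O(\Lambda^{-2})$ to $Q(u_a)$. By Lemma 3, $\Lambda u_a\to\sqrt a$ for each fixed $a$, and $\Lambda u_a\ge k'\sqrt a$ for every $a$. The functions $P^\xi$ are uniformly Lipschitz and uniformly $O((1+v^2)^{-1})$. Treating bounded and large $a$ separately gives, uniformly in $T$ and $\xi$,

$$\max_{0\le a\le t}\big|q(1-a/t)-P^\xi(\sqrt a)\big|\to0.\tag{16}$$

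By (15), $\sum_{j>d}|q_j|\le M\sum_{j>d}k^j\to0$. Thus (16) remains valid after truncating $q$ at degree $d$.

*Sampling.* Draw $z\sim\mu$ and set $n_0=\lceil dM^2\rceil$. For each $0\le j\le d$ and $1\le l\le n_0$, sample $j$ indices uniformly with replacement from $[d']$, and let $I_{jl}$ be the resulting set. Redraw those inputs in a copy of $z$, run a rollout, and record $Y_{jl}$. None of this depends on $T$ or $\xi$. Define

$$\widehat f_{T,\xi}=\frac1{n_0}\sum_{j=0}^d\sum_{l=1}^{n_0}q_jk^{-2j}\,\mathbf 1\{I_{jl}\subseteq T\}\,Y_{jl}.$$

Given $z$, the summands are independent, and $\Pr(I_{jl}\subseteq T)=k^{2j}$. By (15), the conditional covariance has trace at most $M^2/n_0\le1/d$.

Conditional on $I_{jl}\subseteq T$, the set $I_{jl}$ misses $A$ with probability $(1-|A\cap T|/t)^j$. Hence

$$\mathbb E[\widehat f_{T,\xi}\mid z]=\sum_A\sum_{j=0}^dq_j\big(1-|A\cap T|/t\big)^jf_A(z).$$

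Equation (16), orthogonality and $\|f\|_2\le1$ complete the proof. $\square$

### C.2 Proof of Proposition 2

The Riemann–Lebesgue lemma gives $\Psi(v)\to0$ at infinity. We can therefore choose $\eta>0$ so small that

$$\sup_{v\in\mathbb R}|\Psi(v)|\big(1-\omega(\eta v)^2\big)\le\zeta/2,\qquad \gamma(\tau+2\eta)\sqrt{1+2\eta}<\gamma\tau+1.$$

We have $\omega(\eta v)^2\cos(\xi v)=2P^{\xi/2}(v)^2-P^0(v)^2$. The target is consequently within $\zeta/2$ of

$$\int_0^\tau\Big(2\|P_T^{\xi/2}f\|_2^2-\|P_T^0f\|_2^2\Big)\varphi(\xi)\,d\xi.\tag{17}$$

Apply Lemma 5 with $\sigma=\tau/2$. Let $P$ be one of its multipliers, with estimate $\widehat f$. We truncate $\widehat f$ before squaring it.

Put $a_0=\lceil\log d\rceil$, and let $f^\circ$ be the part of $P_Tf$ with $|A\cap T|\le a_0$. The decay of $P$ gives $\|P_Tf-f^\circ\|_2=o(1)$. For $U\subseteq T$, the function

$$\sum_{A:\,A\cap T=U}f_A=\prod_{i\in U}(I-E_i)\prod_{i\in T\setminus U}E_i\,f$$

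is bounded in norm by $2^{|U|}$. Since $|P|\le1$, it follows that $\|f^\circ(z)\|\le H:=(2d+1)^{a_0}$ for every $z$.

Projecting $\widehat f$ onto the ball of radius $H$ cannot increase its distance from $f^\circ(z)$. The projection is therefore within $o(1)$ of $P_Tf(z)$ in mean square. Uniformly in $T$ and $P$,

$$\mathbb E\min\{\|\widehat f\|^2,H^2\}=\|P_Tf\|_2^2+o(1).$$

Substitute these truncated squares into (17). The resulting statistic has bias $o(1)$ and absolute value at most $3H^2\|\varphi\|_1$. Average it over $d^2H^4=e^{O(\log^2d)}$ independent collections. By Hoeffding's inequality, a deviation of $\zeta/4$ from the mean has probability $e^{-\Omega(d^2)}$. A union bound over the $2^d$ sets proves the accuracy claim. Our choice of $\eta$ gives the stated budget. $\square$

### C.3 Proof of Lemma 2

For $L>0$, define the even entire function

$$\Phi(v)=\int_0^Le^{-y}\ell(v^2,y)\,dy,\qquad \ell(a,y)={}_1F_1(-a;1;y)=\sum_{i\ge0}\frac{(-a)_i\,y^i}{(i!)^2},$$

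where $(\cdot)_i$ is the rising factorial.

**Values at the nodes.** For integers $a\ge0$, $\ell(a,\cdot)$ is the Laguerre polynomial of degree $a$. It satisfies $\int_0^\infty e^{-y}\ell(a,y)\,dy=\mathbf 1\{a=0\}$ and $|\ell(a,y)|\le e^{y/2}$ for $y\ge0$ (DLMF, §§18.3, 18.14). Thus

$$|\Phi(\sqrt a)-\mathbf 1\{a=0\}|\le\delta':=2e^{-L/2}.$$

**Growth.** Let $\Gamma_\varrho$ denote a unit-scale gamma variable of shape $\varrho$, so that $\mathbb E\Gamma_\varrho^i=(\varrho)_i$. For real $a\ge0$, Kummer's transformation (DLMF, §13.2) gives

$$\ell(a,y)=e^y\,{}_1F_1(a+1;1;-y)=e^y\,\mathbb EJ_0\big(2\sqrt{y\Gamma_{a+1}}\big).$$

The Bessel function $J_0$ is bounded by one on $\mathbb R$, so $|\Phi|\le L$ there.

For complex $a$, put $\varrho=|a|+1$. Use $|(-a)_i|\le\mathbb E\Gamma_\varrho^i$ and $2\sqrt{\Gamma_\varrho}\le\sqrt\varrho+\Gamma_\varrho/\sqrt\varrho$. For $\varrho\ge4L$ and $0\le y\le L$, these give

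$$|\ell(a,y)|\le\mathbb Ee^{2\sqrt{y\Gamma_\varrho}}\le e^{\sqrt{y\varrho}}\big(1-\sqrt{y/\varrho}\big)^{-\varrho}\le e^{2\sqrt{L\varrho}+O_L(1)}.$$

Hence $\Phi$ has exponential type at most $2\sqrt L$.

**Monotonicity.** For an absolute constant $C_2$, set

$$\Psi(v)=\Phi(v)\omega(v)^2+C_2\delta'\int_v^\infty u\,\omega(u)^2\,du.$$

The integral extends to an even entire function of type at most two. Thus $\Psi$ is even and entire of type at most $2\sqrt L+2$. It is real and $O((1+v^2)^{-1})$ on $\mathbb R$. By the Paley–Wiener theorem, its Fourier transform is square-integrable and supported in $[-2\sqrt L-2,\,2\sqrt L+2]$. So $\Psi$ has bandwidth $2\sqrt L+2$.

At $v=\sqrt a$, the first term of $\Psi$ differs from $\mathbf 1\{a=0\}$ by $O(\delta'(1+a)^{-2})$. Meanwhile,

$$\int_{\sqrt a}^{\sqrt{a+1}}u\,\omega(u)^2\,du\asymp(1+a)^{-2}.$$

For sufficiently large $C_2$, the sequence $\rho(a)=\Psi(\sqrt a)-\mathbf 1\{a=0\}$ is therefore nonincreasing. It tends to zero, so it is nonnegative. Finally, $\rho(0)\le C_3\delta'$ for an absolute $C_3\ge1$. Taking $L=2\log(2C_3/\delta)$ proves the lemma. $\square$

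### C.4 Proof of Corollary 1

The additive guarantee implies the selection goal with $\alpha=2$, so (5) gives the lower bound.

For the upper bound, put $Y=(\|s\|^2,\|s\|^2R,\|s\|^2R^2,R,R^2)\in[0,1]^5$. Expanding (1) gives

$$r(T)=\kappa\,\mathbb E\|g_C\|^2+\mathbb E\,\Theta\big(\mathbb E[Y\mid C]\big)-G\|\bar g\|^2,$$

where $\Theta(y)=y_3-2y_2y_4+y_1y_4^2+y_1(y_5-y_4^2)/(G-1)$. The last term of $r(T)$ does not depend on $T$.

Apply Lemma 2 and Proposition 2 to $sR$, with $\delta=\zeta=\epsilon/(8G)$. This estimates the first term within $\epsilon/4$ for all $T$, at the claimed cost.

For the second term, apply Lemma 5 to $Y/\sqrt5$, with $\sigma=0$ and a large $\eta$. Its multiplier equals one at $a=0$ and is $O(\eta^{-2})$ at integers $a\ge1$. After rescaling and projection onto $[0,1]^5$, it estimates $\mathbb E[Y\mid C]$ with root-mean-square error $O(\eta^{-2})+o(1)$.

The function $\Theta$ has an absolute Lipschitz constant on this cube. Choose $\eta=\eta(\epsilon)$ so that the plug-in bias is at most $\epsilon/8$, and average over $O(d/\epsilon^2)$ independent collections. Hoeffding's inequality and a union bound give error at most $\epsilon/4$ for all $T$, with probability $1-o(1)$. This uses $\exp(O_\epsilon(\sqrt d))$ rollouts. A minimizer of the sum of the two estimates is within $\epsilon$ of the least risk. $\square$
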